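\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\tx}{\tilde x}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reinforcement learning in linear MDPs with predicted context}
\author{Claude}
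\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning in a linear Markov decision process (MDP) whose context is never observed. The agent sees an unbiased prediction of the context and the variance of its error. The error is bounded, but it may dominate the signal and its distribution is unknown. We prove that this partially observed problem can be learned from polynomially many episodes, against any finite class of policies with unrestricted memory, at a cost logarithmic in the size of the class. No small-error, coverage, revealing or decodability condition is needed. The method uses the prediction as an instrument, and measures the effect of an action by replaying policies from simulated histories. Two further results mark the limits of this guarantee. With $K$ actions and horizon $H$, a design fixed in advance needs $\Omega((K-1)^{H-1})$ episodes. If the predictions are correct only on average, the sample complexity for memoryless policies is $(K-1)^H/\eps^2$ up to polynomial factors, so two actions remain tractable and three do not.
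\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent repeatedly looks at a context, takes an action and collects a reward, and its actions shape the contexts that it meets later. Digital health supplies typical examples. A message that encourages a walk also adds to the user's burden, which weakens the next message \citep{liao2020}. The linear MDP \citep{jin2020linear} is the standard model in which such problems can be learned from a number of episodes polynomial in the dimension of the context.

Quantities such as burden or stress are rarely available to the agent. It receives the output of a predictor, whose error variance can be assessed but whose error distribution is unknown. \citet{guo2024} formalized this situation for bandits. They obtained $\tilde O(T^{2/3})$ regret under two further conditions: the contexts excite every direction, and the errors are too small to change the best action. Their experiments already contain a burden variable with its own dynamics, and they left open what happens in MDPs and what happens when predictions are biased.

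We take up both questions, without a small-error condition. With dynamics, the problem is a partially observable MDP (POMDP), and three difficulties appear. First, the policy being evaluated reacts to the prediction error, which biases dynamic programming in a way that the variance does not determine. Second, good policies may need memory, since earlier predictions carry information about the current context. Third, the usual exploration bonuses are functions of the true context and cannot be computed.

\medskip\noindent\textbf{Our contributions.} We give an algorithm, \texttt{MEP} (Measurement Error Probing), that finds an $\eps$-optimal member of any finite class $\Pi$ of history-dependent policies (Theorem~\ref{thm:main}). The number of episodes is polynomial in the dimension, the horizon $H$, the number of actions $K$, a norm bound, $1/\eps$, $\log|\Pi|$ and the number of bits in an observation. To our knowledge, no polynomial bound was known in this setting even for memoryless policies. If the errors do satisfy the small-error condition, the algorithm competes with the optimal agent that sees the true contexts (Corollary~\ref{cor:regret}).

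The algorithm chooses its experiments adaptively, and this is necessary. For $K\ge3$, every design fixed in advance needs exponentially many episodes, even when uniform randomization excites every direction (Theorem~\ref{thm:lower}). Finally, for biased predictions that are correct only on average, we show that the sample complexity of learning memoryless policies is $(K-1)^H/\eps^2$ up to polynomial factors (Theorems~\ref{thm:biased} and~\ref{thm:lower}). For binary actions this extends the $\tilde O(T^{2/3})$ rate to MDPs, with no excitation condition and no knowledge of the variance. All our upper bounds concern sample size. The algorithms are not computationally efficient.

\subsection{Related work}

\noindent\textbf{Bandit with noisy context.} \citet{kirschner2019} give the agent the distribution of the context, and \citet{kim2023} assume Gaussian features and noise. Our observation model comes from \citet{guo2024}, who adapt the classical moment correction \citep{fuller1987} to adaptively chosen actions. \citet{guoxu2025} develop inference for that model, and \citet{yan2026} impute missing contexts from auxiliary data. The guarantees in these works concern contexts that the actions do not affect.

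\medskip\noindent\textbf{Partially observed RL.} General POMDPs need exponentially many episodes, even with two actions \citep{krish2016}. The main tractable classes require that a short future reveals the distribution of the latent state \citep{jin2020under,liu2022}, that a short past decodes the state \citep{efroni2022}, or that a related stability condition holds for a given set of tests \citep{liu2023,chen2023}. Other work supplies the latent state, or repeated observations of it, in hindsight \citep{lee2023,guo2023}. The closest result is that of \citet{uehara2022}, who compete with policies that read a fixed window, assuming that values can be expressed through short futures. Our assumptions allow two state distributions to have different values and identical short futures (Remark~\ref{rem:reveal}).

\medskip\noindent\textbf{Agnostic policy learning.} Uniformly random trajectories suffice to compete with any policy class, at a cost exponential in $H$ \citep{kearns1999}. In low-rank MDPs with unknown features the cost is exponential in the rank \citep{sekhari2021}. \citet{krish2025} obtain polynomial bounds in block MDPs when the agent can reset the environment. They also run test policies to tell latent states apart, and the approximation behind our Lemma~\ref{lem:weights} resembles their policy emulator. Our agent has no resets.

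\medskip\noindent\textbf{Sources of the techniques.} Describing a state by the outcomes of tests follows \citet{littman2001}, and growing the list of tests on demand follows \citet{angluin1987} and \citet{kakade2023}. Past observations serve as instruments in \citet{hefny2015}. Optimism subject to moment constraints comes from \citet{jiang2017} and \citet{sun2019}. Covering the next state by spanning the current mean features is used by \citet{mhammedi2023}. The estimator of Section~\ref{sec:biased} is related to doubly robust evaluation \citep{jiangli2016}.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, and $\|w\|_\cX=\sup_{x\in\cX}|\ip{x}{w}|$. The notation $\tilde O$ hides powers of the logarithms of $d,K,H,B,T,1/\eps$ and $1/\delta$.

\section{Measurement error adjustment to MDPs with noisy context}

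\subsection{Problem setting}

An episode has $H$ steps, and the action set $\cA$ has $K\ge2$ elements. The true context $x_h$ lies in a known compact subset $\cX$ of the unit ball that spans $\R^d$. The agent observes a prediction $\tx_h$, a variance matrix $\Sigma_h$, and a symbol $o_h$ from a finite set $\cO$. The symbol is what the benchmark policies read. It can be $\tx_h$ at machine precision together with any side information, so $\log_2|\cO|$ is a number of bits. The agent then takes an action $a_h$ and observes a reward $r_h\in[0,1]$.

Write $s_h=(x_h,\tx_h,\Sigma_h,o_h)$. The episode ends with $s_{H+1}$. It starts from a fixed, known $s_1$ with $\tx_1=x_1$ and $\Sigma_1=0$. A random initial context is obtained by adding one dummy step.

\begin{assumption}[Linearity and boundedness]\label{ass:linear}
Given everything up to and including $a_h$, the reward has mean $\ip{x_h}{\theta_{h,a_h}}$ and $s_{h+1}$ has law $P_h(\cdot\mid x_h,a_h)$. For all $x\in\cX$ we have $\ip{x}{\theta_{h,a}}\in[0,1]$, and $P_h(\cdot\mid x,a)=\ip{x}{\mu_{h,a}(\cdot)}$ is a probability measure. Always $\|\tx_h\|\le1$ and $\|\Sigma_h\|\le1$. For a known $B\ge1$, we have $\|\theta_{h,a}\|\le B$ and $\|\int F\,d\mu_{h,a}\|\le B$ whenever $|F|\le1$.
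\end{assumption}

\begin{assumption}[Unbiased prediction with known variance]\label{ass:unbiased}
If $s'=(x',\tx',\Sigma',o')$ is drawn from any $P_h(\cdot\mid x,a)$, then $\E[\tx'\mid x']=x'$ and $\E\Sigma'=\E(\tx'-x')(\tx'-x')^\top$.
\end{assumption}

\begin{remark}
These assumptions cover a linear MDP with a known feature map, observed through any bounded unbiased channel of known variance. The set $\cX$ is the closure of the range of the map, with action-dependent features stacked into one vector. The error law may depend on the state, and $\Sigma_h$ may be an unbiased estimate of the variance. Since predictions are scaled into the unit ball, larger errors increase $B$. A bound polynomial in $B$ therefore allows errors polynomially larger than the signal.
\end{remark}

A \emph{model} is a family $M=(\mu_{h,a},\theta_{h,a})$ satisfying both assumptions. A \emph{policy} draws $a_h\sim\pi(\cdot\mid\tau_h)$, where $\tau_h=(o_1,a_1,\dots,o_h)$ is a history of length $h$. It is \emph{memoryless} if it depends only on $(h,o_h)$. Let $V(\pi)=\E^\pi\sum_hr_h$ and $m_h(\pi)=\E^\pi x_h$. Given a class $\Pi$, we call $\pi$ \emph{$\eps$-optimal} if $V(\pi)\ge\sup_{\Pi}V-\eps$. The regret over $T$ episodes is $T\sup_\Pi V$ minus the expected total reward.

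\subsection{Estimation using probes}

\noindent\textbf{Failure of the plug-in adjustment.} The expected reward from step $h+1$ onward has the form $\ip{x_{h+1}}{w(o_{h+1})}$, where $w$ depends on the symbol because the policy does. Dynamic programming would regress this quantity on $x_h$. A variance correction handles the error in the regressor. However, replacing $x_{h+1}$ by $\tx_{h+1}$ in the response adds the bias $\E\ip{\tx_{h+1}-x_{h+1}}{w(o_{h+1})}$, which the variance does not determine. Importance weights do not remove it, because the selection is made by the policy being evaluated. We need a measurement of $x_{h+1}$ that remains unbiased given $o_{h+1}$.

\medskip\noindent\textbf{Probes.} The future provides such measurements. Let $y_{k,0}=r_k$, and for $i\in[d]$ let $y_{k,i}$ be the $i$th coordinate of $\tx_{k+1}$. The conditional mean of $y_{k,i}$ is $\ip{x_k}{\theta_{k,a_k,i}}$ for vectors $\theta_{k,a,i}$ of norm at most $B$.

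A \emph{probe} for step $h$ is a tuple $p=(\pi,\tau,k,i)$, where $\tau$ is any history of length $h$, $h\le k\le H$ and $0\le i\le d$. To run it, the agent discards the real history, including $o_h$, and continues with $\pi$ as if the history had been $\tau$. The outcome is $Y=y_{k,i}$. By Assumption~\ref{ass:linear},
\begin{equation}\label{eq:probe}
\E[Y\mid\text{everything up to }s_h]=\ip{x_h}{w^p},\qquad \|w^p\|\le B,\quad\|w^p\|_\cX\le1 .
\end{equation}
When $\pi$ is understood, we write $w^p=w_h^{k,i}(\tau)$. Thus $w_k^{k,i}(\tau)=\sum_a\pi(a\mid\tau)\theta_{k,a,i}$, and for $h<k$,
\begin{equation}\label{eq:rec}
\ip{x}{w_h^{k,i}(\tau)}=\sum_a\pi(a\mid\tau)\int\ip{x'}{w_{h+1}^{k,i}(\tau,a,o')}\,P_h(ds'\mid x,a).
\end{equation}
The \emph{null probe} returns $Y=1$. It satisfies \eqref{eq:probe}, with $w^p$ the total mass of any $\mu_{h,a}$.

\medskip\noindent\textbf{Our proposed moments.} The \emph{experiment} $(\nu,h,a,p)$ follows a policy $\nu$ at steps $1,\dots,h-2$, acts uniformly at step $h-1$, plays $a$ at step $h$, and then runs a probe $p$ for step $h+1$. Put $S_h=\tx_h\tx_h^\top-\Sigma_h$ and $\Lambda_h=\E x_hx_h^\top$. Fix a finite class $\cF$ of weight functions $f:\cO\to\{-1,0,1\}$. We record the following statistics, for all $i$ and all $f\in\cF$ (the first is omitted if $h=1$):
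\begin{equation}\label{eq:stats}
\begin{array}{l|cccccc}
\text{statistic}&\tx_{h-1}&S_h&S_{h+1}&\tx_hy_{h,i}&\tx_{h+1}Y&\tx_hf(o_{h+1})Y\\ \hline
\text{mean}&m_{h-1}(\nu)&\Lambda_h&\Lambda_{h+1}&\Lambda_h\theta_{h,a,i}&\Lambda_{h+1}w^p&\Lambda_hu^{f,p}
\end{array}
\end{equation}
Here $u^{f,p}=\int f(o')\ip{x'}{w^p}\,\mu_{h,a}(ds')$, which has norm at most $B$. The means follow from \eqref{eq:probe} and from $\E\tx_hx_h^\top=\E S_h=\Lambda_h$, which is a consequence of Assumption~\ref{ass:unbiased}.

The last statistic is the important one. In it, $\tx_h$ is an instrument for the context before the transition, $Y$ measures the context after it, and $f$ imitates the selection made by a policy. The next lemma makes this precise. Hats mark quantities in a second model $\hat M$.

\begin{lemma}\label{lem:iv}
Fix $\nu,h,a$ and a nonempty finite set $\cP$ of probes for step $h+1$. Suppose that in every experiment $(\nu,h,a,p)$ with $p\in\cP$, each mean in \eqref{eq:stats} differs by at most $\eta$ between $M$ and $\hat M$. Let $\psi_{h,a}(x)$ be the maximum, over $i$, $f\in\cF$ and $p\in\cP$, of
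\[
\big|\ip{x}{\hat\theta_{h,a,i}-\theta_{h,a,i}}\big|\quad\text{and}\quad\Big|\int f(o')\ip{x'}{w^p}\,(\hat P_h-P_h)(ds'\mid x,a)\Big| .
\]
Then $\hat\E\,\psi_{h,a}(x_h)\le6B\sqrt{d\eta}$ in these experiments.
\end{lemma}

There are exponentially many histories, so we cannot run every probe. We express most probe vectors through a few. Fix $\zeta\in(0,1)$. A vector is \emph{spanned} by a list $v_1,\dots,v_l$ in a given norm if it lies within $\zeta$ of some $\sum_j\alpha_jv_j$ with $\alpha_j\in\{-1,0,1\}$. Let $L=O(d\log(2d/\zeta))$ be the least positive integer with $2^L>(1+2L/\zeta)^d$. The next lemma shows that the coefficients, as functions of the symbol, can be taken from a small class.

\begin{lemma}\label{lem:weights}
For every finite $\Pi$ there is a class $\cF$, not depending on the model, with
\[
\log|\cF|\le\log|\Pi|+\poly\big(d,K,H,\log(2/\zeta)\big)\,\zeta^{-2}\log^2(2|\cO|)
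\]
and the following property. Take any model, any $\pi\in\Pi$, any map of the form $w(o)=w_{h+1}^{k,i}(\tau,a,o)$, and any list $v_1,\dots,v_l$ with $l<L$ and $\|v_j\|_\cX\le1$. Then there are $f_0,\dots,f_l\in\cF$ such that
\begin{equation}\label{eq:weights}
\Big\|w(o)-\sum_{j=1}^lf_j(o)v_j\Big\|_\cX\le5\zeta+f_0(o)\qquad\text{for all }o,
\end{equation}
where $f_0(o)\in\{0,1\}$, and $f_0(o)=0$ whenever the list spans $w(o)$ in $\|\cdot\|_\cX$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:moments}.

\subsection{\texttt{MEP}: Online RL algorithm with measurement error adjustment}

Algorithm~\ref{alg} repeatedly picks an optimistic model and policy. It simulates the policy in that model, turns the simulated histories into probes, and runs those probes in the real environment. For a large absolute constant $C$, its parameters are
\begin{gather*}
\zeta=\frac{\eps}{172\sqrt d\,KH^4B},\qquad N=2HL+1,\qquad J=\Big\lceil\frac1\zeta\log\frac{3N}\delta\Big\rceil,\\
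\eta=\frac{\zeta^2}{144\,dK^4L^4B^2},\qquad n=\Big\lceil\frac C{\eta^2}\log\frac{dKHNJ|\cF|}{\delta}\Big\rceil .
\end{gather*}

\begin{algorithm}[ht]
\caption{\texttt{MEP} (Measurement Error Probing)}\label{alg}
\begin{algorithmic}[1]
\STATE Let each of $\cP_2,\dots,\cP_{H+1}$ contain only the null probe.
\FOR{round $t=1,\dots,N$}
\STATE Call a model consistent if its means are within $\eta/2$ of all recorded averages.
\STATE Choose a consistent $\hat M$ and $\pi_t\in\Pi$ that maximize $\hat V(\pi_t)$ up to $\eps/4$. Stop if there is none.
\STATE Simulate $J$ episodes of $\pi_t$ in $\hat M$. For each simulated history $\tau$ of length $h\in\{2,\dots,H\}$, add all probes $(\pi_t,\tau,k,i)$ to $\cP_h$.\label{line:sim}
\STATE For each experiment $(\pi_{t'},h,a,p)$ with $t'\le t$, $h\in[H]$, $a\in\cA$, $p\in\cP_{h+1}$ not yet run, play $n$ real episodes and record the averages of the statistics \eqref{eq:stats}.
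\ENDFOR
\STATE Play each $\pi_t$ for $n$ episodes, and return the one with the highest average reward.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:linear} and~\ref{ass:unbiased} hold, and let $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns an $\eps$-optimal policy. It uses $\tilde O(\poly(d,K,H,B)\,\Gamma)$ episodes, where:
\begin{itemize}
\item[(i)] $\Gamma=\eps^{-5}\log(2|\Pi|)+\eps^{-7}\log^2(2|\cO|)$ for any finite class of history-dependent policies;
\item[(ii)] $\Gamma=\eps^{-5}|\cO|$ for the class of all history-dependent policies;
\item[(iii)] $\Gamma=\eps^{-4}\log(2|\Pi|)$ for any class of deterministic memoryless policies;
\item[(iv)] $\Gamma=\lambda_0^{-2}\eps^{-2}\log(2|\Pi|)$ in case (iii), if under uniform actions $\E x_hx_h^\top\succeq\lambda_0I$ for $2\le h\le H$ and a known $\lambda_0\in(0,1]$.
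\end{itemize}
Cases (ii)--(iv) use the small changes to the algorithm given in Appendix~\ref{app:cases}.
\end{theorem}

The proof is in Appendix~\ref{app:mep}. It shows that an overly optimistic round makes progress in one of two ways. Either $\pi_t$ reaches a mean context that earlier policies did not span, or a simulated history yields a probe vector that earlier probes did not span. Both are vectors of the true model in $\R^d$, so each kind of progress occurs fewer than $L$ times per step.

To compare with an agent that sees the true context, let $V^*$ be that agent's optimal value and $\ip{x}{q_{h,a}}$ its optimal action values. The small-error condition of \citet{guo2024} becomes
\begin{equation}\label{eq:small}
|\ip{q_{h,a}-q_{h,a'}}{\tx_h-x_h}|\le\rho\,|\ip{q_{h,a}-q_{h,a'}}{x_h}|\qquad\text{almost surely, for all }h,a,a'.
\end{equation}

\begin{corollary}\label{cor:regret}
In the four cases of Theorem~\ref{thm:main}, running the algorithm and then committing to its output gives regret $\tilde O(T^{7/8})$, $\tilde O(T^{5/6})$, $\tilde O(T^{4/5})$ and $\tilde O(T^{2/3})$, up to polynomial factors in the other quantities there. If \eqref{eq:small} holds for a known $\rho<1$, the last two bounds hold against $V^*$, with $\log|\Pi|$ replaced by $dKH\log(2BHT/(1-\rho))$.
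\end{corollary}

\subsection{Learning given biased predictions}\label{sec:biased}

A predictor that shrinks toward the mean is biased at individual contexts. We now require only that it is right on average.

\begin{assumption}[Prediction correct on average]\label{ass:avg}
Under every $P_h(\cdot\mid x,a)$, we have $\E\tx'=\E x'$.
\end{assumption}

The prediction is then no longer an instrument. It can still evaluate a uniformly random action, since that action does not select on the error. We therefore split a memoryless policy $\pi$ into the uniform policy and a remainder, and use importance weights only for the remainder. For vectors $v_1,\dots,v_H$, define
\begin{equation}\label{eq:Z}
W_h=K\pi(a_h\mid h,o_h)-1,\qquad Z_{H+1}=0,\qquad Z_h=\ip{v_h}{\tx_h}+W_h(r_h+Z_{h+1}).
\end{equation}
Under uniform actions, the usual weight $W_h+1$ has second moment up to $K$, while $W_h$ has second moment at most $K-1$. For $K=2$, products of these weights do not grow at all.

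\begin{theorem}\label{thm:biased}
Let Assumptions~\ref{ass:linear} and~\ref{ass:avg} hold, let $\Pi$ be a finite class of memoryless policies, and let $\eps,\delta\in(0,1)$. There is an algorithm, using neither $\cX$ nor $\Sigma_h$, that returns an $\eps$-optimal policy with probability at least $1-\delta$ after
\[
\tilde O\big(\poly(d,H,B)\,(K-1)^H\eps^{-2}\log(2|\Pi|)\big)
\]
episodes. For $K=2$, committing to its output gives regret $\tilde O(\poly(d,H,B)\,T^{2/3}\log^{1/3}(2|\Pi|))$.
\end{theorem}

The proof is in Appendix~\ref{app:biased}.

\section{Lower bounds}

One construction shows that \texttt{MEP} has to be adaptive and that the factor $(K-1)^H$ in Theorem~\ref{thm:biased} is essentially unavoidable.

\subsection{A hard environment}

Let $d=K$, $H\ge2$, $\cA=\Z_K$, $\eps\le1/8$ and $\kappa=1/(10KH)$. For $z\in\Z_K$, let $\phi(z)\in\{\pm1\}^{K-1}$ have $\phi_i(z)=1$ exactly when $i=z$. The context space consists of the $K$ points $x(z)=K^{-1/2}(1,\kappa\phi(z))$. Set $x_1=x(0)$ and $s_{H+1}=s_1$.

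The environment has a secret key $\sigma=(\sigma_2,\dots,\sigma_H)\in\Z_K^{H-1}$. At each step $h=2,\dots,H$, a label $z_h$ is drawn uniformly, the context is $x(z_h)$, and the action is a guess of $z_h$. The action at step~1 always counts as correct. A cue $c_h$ equals $z_h-\sigma_h$ if the previous guess was correct, and is uniform on the other $K-1$ values otherwise. The only nonzero reward is $r_H$. It is Bernoulli with mean $\frac12+2\eps\chi(a_H-z_H)$, where $\chi(0)=1$ and $\chi(u)=-1/(K-1)$ for $u\ne0$. There are two observation schemes.

\medskip\noindent\textbf{Unbiased scheme.} Draw $\beta_1,\dots,\beta_{K-1}$ independently from Bernoulli$(\kappa)$, and set
\[
\tx_h=K^{-1/2}\big(1,\beta_1\phi_1(z_h),\dots,\beta_{K-1}\phi_{K-1}(z_h)\big),\qquad\Sigma_h=K^{-1}\kappa(1-\kappa)\,\mathrm{diag}(0,1,\dots,1).
\]
If some $\beta_i=1$, the label is \emph{shown} and $o_h=(1,z_h)$. Otherwise $o_h=(0,c_h)$.

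\medskip\noindent\textbf{Biased scheme.} The prediction is the average of the points $x(z)$, $\Sigma_h=0$, and $o_h=(0,c_h)$.

\medskip
Let $\pi_\sigma$ play $z_h$ when it is shown and $c_h+\sigma_h$ otherwise. This policy always guesses correctly, so it attains $V^*$. Let $\Pi$ consist of these $K^{H-1}$ deterministic memoryless policies.

\subsection{Results}

Call an agent \emph{non-adaptive} if it fixes its behavior for all episodes before seeing any data. Within an episode it may still react to that episode's observations. A micro-randomized trial is an example.

\begin{theorem}\label{thm:lower}
Both schemes satisfy Assumption~\ref{ass:linear} with $B=10K^2H$. The unbiased scheme satisfies Assumption~\ref{ass:unbiased} and the condition of Theorem~\ref{thm:main}(iv) with $\lambda_0=1/(KB^2)$. The biased scheme satisfies Assumption~\ref{ass:avg}. Consider either
\begin{itemize}
\item[(i)] a non-adaptive agent in the unbiased scheme, or
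\item[(ii)] any agent in the biased scheme.
\end{itemize}
If it uses at most $(K-1)^{H-1}/(600\eps^2)$ episodes, then for some $\sigma$ its output fails to be $\eps$-optimal with probability at least $1/6$. The output need not belong to $\Pi$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}\label{rem:reveal}
The unbiased scheme is not a revealing POMDP. After a correct guess and after an incorrect one, all later observations have the same law, apart from the final reward. No window that ends before that reward can distinguish the two cases. Yet their values under $\pi_\sigma$ differ by at least $1.8\eps$, by \eqref{eq:post} below.
\end{remark}

\section{Discussion and conclusions}

An unbiased prediction with known variance is enough to make a partially observed linear MDP learnable, whatever the law of the bounded error and whatever the memory of the benchmark. Unlike in bandits, a moment correction applied to randomized data does not suffice. The agent has to search for informative ways of continuing an episode, in addition to searching for new contexts. When predictions are correct only on average, the difference between two and three actions becomes the difference between polynomial and exponential sample size.

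\medskip\noindent\textbf{Limitations and future directions.} First, \texttt{MEP} optimizes over all consistent models, and we give no efficient implementation. Second, the polynomials in Theorem~\ref{thm:main} have high degree. We do not know the best exponents of $\eps$ in cases (i)--(iii), or whether $\sqrt T$ regret is possible with a polynomial prefactor. Third, the proof of Theorem~\ref{thm:main} uses both the variance and the known set $\cX$, and we do not know whether either is necessary. Finally, our contexts follow fixed dynamics, whereas \citet{guo2024} do not model how their context sequence is generated.

\begin{thebibliography}{99}\small
\bibitem[Angluin(1987)]{angluin1987} D. Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation}, 1987.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{JCSS}, 2008.
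\bibitem[Chen et~al.(2023)]{chen2023} F. Chen, Y. Bai and S. Mei. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. \emph{ICLR}, 2023.
\bibitem[Efroni et~al.(2022)]{efroni2022} Y. Efroni, C. Jin, A. Krishnamurthy and S. Miryoosefi. Provable reinforcement learning with a short-term memory. \emph{ICML}, 2022.
\bibitem[Fuller(1987)]{fuller1987} W. Fuller. \emph{Measurement Error Models}. Wiley, 1987.
\bibitem[Guo et~al.(2023)]{guo2023} J. Guo, M. Chen, H. Wang, C. Xiong, M. Wang and Y. Bai. Sample-efficient learning of POMDPs with multiple observations in hindsight. arXiv:2307.02884, 2023.
\bibitem[Guo and Xu(2025)]{guoxu2025} Y. Guo and Z. Xu. Statistical inference for misspecified contextual bandits. arXiv:2509.06287, 2025.
\bibitem[Guo et~al.(2024)]{guo2024} Y. Guo, Z. Xu and S. Murphy. Online learning in bandits with predicted context. \emph{AISTATS}, 2024. arXiv:2307.13916.
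\bibitem[Hefny et~al.(2015)]{hefny2015} A. Hefny, C. Downey and G. Gordon. Supervised learning for dynamical system learning. \emph{NeurIPS}, 2015.
\bibitem[Jiang and Li(2016)]{jiangli2016} N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. \emph{ICML}, 2016.
\bibitem[Jiang et~al.(2017)]{jiang2017} N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
\bibitem[Jin et~al.(2020a)]{jin2020under} C. Jin, S. Kakade, A. Krishnamurthy and Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. \emph{NeurIPS}, 2020.
\bibitem[Jin et~al.(2020b)]{jin2020linear} C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem[Kakade et~al.(2023)]{kakade2023} S. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang. Learning hidden Markov models using conditional samples. \emph{COLT}, 2023.
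\bibitem[Kearns et~al.(1999)]{kearns1999} M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. \emph{NeurIPS}, 1999.
\bibitem[Kim et~al.(2023)]{kim2023} J. Kim, S. Yun, M. Jeong, J. Nam, J. Shin and R. Combes. Contextual linear bandits under noisy features: Towards Bayesian oracles. \emph{AISTATS}, 2023.
\bibitem[Kirschner and Krause(2019)]{kirschner2019} J. Kirschner and A. Krause. Stochastic bandits with context distributions. \emph{NeurIPS}, 2019.
\bibitem[Krishnamurthy et~al.(2016)]{krish2016} A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. \emph{NeurIPS}, 2016.
\bibitem[Krishnamurthy et~al.(2025)]{krish2025} A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
\bibitem[Lee et~al.(2023)]{lee2023} J. Lee, A. Agarwal, C. Dann and T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. \emph{ICML}, 2023.
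\bibitem[Liao et~al.(2020)]{liao2020} P. Liao, K. Greenewald, P. Klasnja and S. Murphy. Personalized HeartSteps: A reinforcement learning algorithm for optimizing physical activity. \emph{Proc. ACM IMWUT}, 2020.
\bibitem[Littman et~al.(2001)]{littman2001} M. Littman, R. Sutton and S. Singh. Predictive representations of state. \emph{NeurIPS}, 2001.
\bibitem[Liu et~al.(2022)]{liu2022} Q. Liu, A. Chung, C. Szepesv\'ari and C. Jin. When is partially observable reinforcement learning not scary? \emph{COLT}, 2022.
\bibitem[Liu et~al.(2023)]{liu2023} Q. Liu, P. Netrapalli, C. Szepesv\'ari and C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. \emph{STOC}, 2023.
\bibitem[Mhammedi et~al.(2023)]{mhammedi2023} Z. Mhammedi, A. Block, D. Foster and A. Rakhlin. Efficient model-free exploration in low-rank MDPs. \emph{NeurIPS}, 2023.
\bibitem[Sekhari et~al.(2021)]{sekhari2021} A. Sekhari, C. Dann, M. Mohri, Y. Mansour and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. \emph{NeurIPS}, 2021.
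\bibitem[Sun et~al.(2019)]{sun2019} W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. \emph{COLT}, 2019.
\bibitem[Uehara et~al.(2022)]{uehara2022} M. Uehara, A. Sekhari, J. Lee, N. Kallus and W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. \emph{NeurIPS}, 2022.
\bibitem[Yan et~al.(2026)]{yan2026} H. Yan, H. Zhang and Y. Guo. Learning with incomplete context: Linear contextual bandits with pretrained imputation. \emph{AISTATS}, 2026.
\end{thebibliography}

\appendix

\section{Analysis of the proposed moments}\label{app:moments}

\subsection{Proof of Lemma~\ref{lem:iv}}

Let $\hat\Lambda=\hat\E xx^\top$ and $\|\hat\Lambda-\Lambda\|\le\eta$. Consider finitely many pairs $(u,\hat u)$ of vectors of norm at most $B$ with $\|\hat\Lambda\hat u-\Lambda u\|\le\eta$. For $\omega=\hat u-u$,
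\begin{equation}\label{eq:omega}
\|\hat\Lambda\omega\|\le\|\hat\Lambda\hat u-\Lambda u\|+\|(\Lambda-\hat\Lambda)u\|\le2B\eta .
\end{equation}
As $\|\omega\|\le2B$, this gives $\omega^\top(\hat\Lambda+\eta I)\omega\le8B^2\eta$. Also $\hat\E\,x^\top(\hat\Lambda+\eta I)^{-1}x\le d$. The Cauchy--Schwarz inequality, applied pointwise and then in expectation, yields
\begin{equation}\label{eq:iv}
\hat\E\max_{(u,\hat u)}|\ip{x}{\hat u-u}|\le3B\sqrt{d\eta}.
\end{equation}

In either model, the law of $(x_h,x_{h+1})$ in the experiments does not depend on $p$. Moreover,
\begin{equation}\label{eq:split}
\int f(o')\ip{x'}{w^p}\,d(\hat P_h-P_h)=\ip{x}{\hat u^{f,p}-u^{f,p}}-\int f(o')\ip{x'}{\hat w^p-w^p}\,d\hat P_h ,
\end{equation}
where the kernels are evaluated at $(x,a)$. By \eqref{eq:stats}, inequality \eqref{eq:iv} applies to $x_h$ with all pairs $(u^{f,p},\hat u^{f,p})$ and $(\theta_{h,a,i},\hat\theta_{h,a,i})$. It also applies to $x_{h+1}$ with all pairs $(w^p,\hat w^p)$. Since $|f|\le1$, adding the two bounds proves the lemma.\qed

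\subsection{Proof of Lemma~\ref{lem:weights}}

\noindent\textbf{Short descriptions of probe vectors.} Choose $b_1,\dots,b_d\in\cX$ maximizing $|\det(b_1,\dots,b_d)|$. By Cramer's rule, every $x\in\cX$ is a combination of them with coefficients in $[-1,1]$ \citep{awerbuch2008}. Hence $\|w\|_\cX\le d\max_j|\ip{b_j}{w}|$. Put
\[
\gamma=\frac{\zeta}{2dH},\qquad n_0=\big\lceil9\gamma^{-2}\log\big(2(K|\cO|)^H\big)\big\rceil .
\]
Let $\mathcal G$ be the set of combinations of the $b_j$ whose coefficients are multiples of $\gamma/(2d)$ in $[-1,1]$.

A \emph{description} consists of a step $k$, numbers $c_{a,j}\in[-1,1]\cap\gamma\Z$ for $a\in\cA$ and $j\in[d]$, and a list of $n_0$ pairs $(\bar x,o)\in\mathcal G\times\cO$ for each triple $(h,a,j)$ with $h<k$. The logarithm of the number of descriptions is at most
\begin{equation}\label{eq:count}
\log H+Kd\log(1+2/\gamma)+HKd\,n_0\big(\log|\cO|+d\log(1+4d/\gamma)\big).
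\end{equation}
A description and a policy $\pi$ define vectors $\bar w_h(\tau)$ for $h\le k$ by
\[
\ip{b_j}{\bar w_k(\tau)}=\sum_a\pi(a\mid\tau)c_{a,j},\qquad
\ip{b_j}{\bar w_h(\tau)}=\sum_a\frac{\pi(a\mid\tau)}{n_0}\sum_{(\bar x,o)}\ip{\bar x}{\bar w_{h+1}(\tau,a,o)},
\]
where the inner sum runs over the list for $(h,a,j)$.

We claim that for every model, $\pi$, $k$ and $i$, some description achieves
\[
e_h:=\max_\tau\|\bar w_h(\tau)-w_h^{k,i}(\tau)\|_\cX\le2d\gamma(k-h+1)\le\zeta\qquad\text{for all }h\le k.
\]
Rounding $\ip{b_j}{\theta_{k,a,i}}$ to $c_{a,j}$ gives $e_k\le d\gamma$. Suppose the claim holds at $h+1$, so that $\|\bar w_{h+1}\|_\cX\le2$. For each $(a,j)$, draw $n_0$ pairs $(x',o')$ from $P_h(\cdot\mid b_j,a)$. By Hoeffding's inequality and a union bound over at most $(K|\cO|)^H$ histories, some draw makes the average of $\ip{x'}{\bar w_{h+1}(\tau,a,o')}$ lie within $\gamma$ of its mean for every $\tau$. Rounding each $x'$ to $\mathcal G$ costs at most another $\gamma$.

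Thus $\bar w_h(\tau)$ is within $2d\gamma$, in $\|\cdot\|_\cX$, of the vector obtained by applying the exact recursion \eqref{eq:rec} to $\bar w_{h+1}$. Since $P_h$ is a probability kernel, that vector is within $e_{h+1}$ of $w_h^{k,i}(\tau)$. So $e_h\le e_{h+1}+2d\gamma$, which proves the claim.

\medskip\noindent\textbf{The weight functions.} Let $\mathcal N$ be a $(\zeta/L)$-net of the unit ball of $\|\cdot\|_\cX$, with at most $(1+2L/\zeta)^d$ points. Take any $\pi\in\Pi$, any description, any $(h,\tau,a)$ with $h<k$, and any list $\bar v_1,\dots,\bar v_l\in\mathcal N$ with $l<L$. For each $o$, look for $\alpha\in\{-1,0,1\}^l$ with
\[
\Big\|\bar w_{h+1}(\tau,a,o)-\sum_j\alpha_j\bar v_j\Big\|_\cX\le3\zeta .
\]
If there is one, take the lexicographically first, and set $f_j(o)=\alpha_j$ and $f_0(o)=0$. Otherwise set $f_0(o)=1$ and $f_j(o)=0$ for $j\ge1$. Let $\cF$ consist of the zero function and all functions obtained in this way. The bound on $\log|\cF|$ follows from \eqref{eq:count}.

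Given $w$ and $v_1,\dots,v_l$ as in the lemma, use the description from the claim and the net points nearest to the $v_j$. Exchanging $w$ and $\bar w$ costs at most $\zeta$, and so does exchanging the two lists. If $w(o)$ is spanned, the search therefore succeeds and $f_0(o)=0$. Whenever $f_0(o)=0$, the left side of \eqref{eq:weights} is at most $5\zeta$. When $f_0(o)=1$, it equals $\|w(o)\|_\cX\le1$.\qed

\section{Analysis of \texttt{MEP}}\label{app:mep}

Scan a sequence of vectors, and keep each one that is not spanned by those kept before it. Call the resulting list the \emph{core} of the sequence. A standard subset-sum argument bounds its length.

\begin{lemma}\label{lem:core}
For any norm on $\R^d$, the core of a sequence in the unit ball has fewer than $L$ elements.
\end{lemma}

\begin{proof}
Otherwise take its first $L$ elements. Any two of their $2^L$ subset sums are more than $\zeta$ apart, as one sees from the last index at which the subsets differ. The sums lie in the ball of radius $L$. Comparing volumes gives $2^L\le(1+2L/\zeta)^d$, a contradiction.
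\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: correctness}

We use only the approximation property of $\cF$ in Lemma~\ref{lem:weights}. Quantities without hats belong to the true model.\footnote{Recorded averages may be rounded to a fine finite grid. The algorithm's choices are then functions on a finite set, so no measurability question arises.}

\medskip\noindent\textbf{Step 1: Some round finds nothing new.} There are at most $NHK(1+NJH(d+1))$ experiments. Each uses fresh episodes and has at most $|\cF|+d+5$ statistics, all of norm at most $2$. By the bounded differences inequality, an average of $n$ independent copies of a statistic is farther than $2/\sqrt n+u$ from its mean with probability at most $e^{-nu^2/8}$. So with probability at least $1-2\delta/3$, the true model is always consistent and the final value estimates are accurate to $\eps/4$. The means of any consistent model then differ from the true means by at most $\eta$.

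For each $h\in[H]$, consider the Euclidean core of $m_h(\pi_1),m_h(\pi_2),\dots$. For each $h\in\{2,\dots,H\}$, consider the $\|\cdot\|_\cX$-core of the true vectors of the probes added to $\cP_h$ in line~\ref{line:sim}, in order of insertion. These cores appear only in the analysis. By Lemma~\ref{lem:core}, they have fewer than $2HL$ elements in total.

In round $t$, call a history $\tau$ of length $h\in\{2,\dots,H\}$ \emph{new} if some vector $w_h^{k,i}(\tau)$ of $\pi_t$ is not spanned by the core of $\cP_h$ as it stood at the start of the round. If a simulated episode contains a new history, some core grows. If an episode of $\pi_t$ in $\hat M$ contains a new history with probability above $\zeta$, then all $J$ simulations miss this event with probability at most $\delta/(3N)$.

Hence, with probability at least $1-\delta$, all estimates are accurate and there is a round $t\ge2$ with the following two properties.
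\begin{itemize}
\item[(a)] For each $h$, there is a set $I_h$ of fewer than $L$ earlier policies whose vectors $m_h(\nu)$ span $m_h(\pi_t)$.
\item[(b)] An episode of $\pi_t$ in $\hat M$ contains a new history with probability at most $\zeta$.
\end{itemize}
Fix this round, write $\pi=\pi_t$, and let $\hat\E$ and $\hat{\mathbb P}$ refer to running $\pi$ in $\hat M$. We will show that $|\hat V(\pi)-V(\pi)|\le\eps/4$. Optimism then gives $V(\pi)\ge\sup_\Pi V-\eps/2$, and the final selection loses at most another $\eps/2$.

\medskip\noindent\textbf{Step 2: One-step errors.} Define $D_h^{h,i}(x,\tau,a)=\ip{x}{\hat\theta_{h,a,i}-\theta_{h,a,i}}$, and for $k>h$,
\[
D_h^{k,i}(x,\tau,a)=\int\ip{x'}{w_{h+1}^{k,i}(\tau,a,o')}\,(\hat P_h-P_h)(ds'\mid x,a).
\]
Omitted arguments are $(x_h,\tau_h,a_h)$. Telescoping $\hat\E\ip{x_h}{w_h^{k,0}(\tau_h)}$ over $h$ by means of \eqref{eq:rec} gives
\begin{equation}\label{eq:sim}
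\hat V(\pi)-V(\pi)=\sum_{1\le h\le k\le H}\hat\E D_h^{k,0},\qquad |D_h^{k,0}|\le1 .
\end{equation}
The histories here come from $\hat M$ and the vectors $w$ come from the true model. This is why the algorithm builds its probes from simulated histories.

Let $\psi_{h,a}$ be as in Lemma~\ref{lem:iv}, for the set $\cP_{h+1}$ at the start of the round. For $k>h$, apply Lemma~\ref{lem:weights} to the core of $\cP_{h+1}$, which has $l<L$ elements. This gives
\[
|D_h^{k,i}(x,\tau,a)|\le l\,\psi_{h,a}(x)+10\zeta+\int f_0(o')\,(\hat P_h+P_h)(ds'\mid x,a).
\]
Because of the null probe, $\int f_0\,dP_h\le\int f_0\,d\hat P_h+\psi_{h,a}(x)$. Also, $f_0(o')=1$ only if $(\tau,a,o')$ is new. So by (b), for every event $A$,
\begin{equation}\label{eq:local}
\hat\E\Big[1_A\max_{k\ge h,\,i}|D_h^{k,i}|\Big]\le L\,\hat\E\big[1_A\,\psi_{h,a_h}(x_h)\big]+12\zeta .
\end{equation}

\medskip\noindent\textbf{Step 3: The errors are small while the episode stays covered.} We define sets $\cB_h\subset\cX$ of poorly covered contexts, starting with $\cB_1=\emptyset$. Let $A_h$ be the event that $x_j\notin\cB_j$ for all $j\le h$. For $h<H$, put
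\[
\check m_h=\hat\E[x_h1_{A_h}],\qquad \bar m_h=\sum_{\nu\in I_h}\hat m_h(\nu),\qquad \hat\mu_h(\cdot)=\sum_a\hat\mu_{h,a}(\{x'\in\cdot\}).
\]
Let $\cB_{h+1}$ be the positive set of a Hahn decomposition of the signed measure $\ip{\check m_h-2\bar m_h}{\hat\mu_h}$.

The measure $\hat{\mathbb P}(A_h,\,x_{h+1}\in\cdot)$ is at most $\ip{\check m_h}{\hat\mu_h}$. Outside $\cB_{h+1}$, the latter is at most $2\ip{\bar m_h}{\hat\mu_h}$. Now $\ip{\hat m_h(\nu)}{\hat\mu_h}$ is $K$ times the law of $x_{h+1}$ under $\hat M$ in the experiments $(\nu,h+1,\cdot,\cdot)$. Summing Lemma~\ref{lem:iv} over $\nu\in I_h$ and over the action at step $h+1$, we get
\[
\hat\E\big[1_{A_{h+1}}\psi_{h+1,a_{h+1}}(x_{h+1})\big]\le12K^2LB\sqrt{d\eta}=\zeta/L .
\]
The same bound holds at step~1, because $x_1$ is fixed and $t\ge2$. By \eqref{eq:local},
\begin{equation}\label{eq:covered}
\hat\E\Big[1_{A_h}\max_{k\ge h,\,i}|D_h^{k,i}|\Big]\le13\zeta\qquad\text{for all }h\in[H].
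\end{equation}

\medskip\noindent\textbf{Step 4: The episode rarely leaves the covered sets.} For $h<H$, let $g_h=\hat\mu_h(\cB_{h+1})\in\R^d$. Then $\|g_h\|\le KB$, and $\ip{x}{g_h}\ge0$ for all $x\in\cX$. By the choice of $\cB_{h+1}$,
\begin{equation}\label{eq:ratio}
\ip{\bar m_h}{g_h}\le\tfrac12\ip{\check m_h}{g_h}.
\end{equation}
Also $\hat{\mathbb P}(A_H^c)\le G:=\sum_{h<H}\ip{\check m_h}{g_h}$.

To bound $G$, treat $\ip{x_k}{g_k}$ as a reward in the \emph{true} model. Let $U_h(x,\tau)$ be the expectation of $\sum_{k=h}^{H-1}\ip{x_k}{g_k}$ when $\pi$ runs in the true model from context $x$ and history $\tau$ at step $h$. Then $U_H=0$. Moreover, $U_h\ge0$ on all of $\cX$, and so also at the contexts generated by $\hat M$. Since predictions are unbiased,
\[
U_h(x,\tau)=\ip{x}{g_h}+\sum_{k=h+1}^{H-1}\sum_{i=1}^dg_{k,i}\ip{x}{w_h^{k-1,i}(\tau)} .
\]
Unbiasedness in both models also gives $\int x'_i\,d(\hat P_h-P_h)=D_h^{h,i}$. Therefore
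\[
\Big|\int U_{h+1}\,d(\hat P_h-P_h)\Big|=\Big|\sum_{k=h+1}^{H-1}\sum_{i=1}^dg_{k,i}D_h^{k-1,i}\Big|\le\sqrt d\,KHB\max_{k\ge h,\,i}|D_h^{k,i}| .
\]
Combine this with the Bellman equation of $U_h$, with \eqref{eq:covered}, and with $1_{A_h}U_{h+1}\ge1_{A_{h+1}}U_{h+1}$. We obtain
\[
\hat\E[1_{A_h}U_h]\ge\ip{\check m_h}{g_h}+\hat\E[1_{A_{h+1}}U_{h+1}]-13\sqrt d\,KHB\zeta .
\]
Summing over $h<H$ gives
\begin{equation}\label{eq:Ulow}
\sum_{h<H}\ip{m_h(\pi)}{g_h}=U_1(x_1,\tau_1)\ge G-13\sqrt d\,KH^2B\zeta .
\end{equation}

For an upper bound on the same sum, use (a). Each $\ip{m_h(\nu)}{g_h}$ is nonnegative, and $\|\hat m_h(\nu)-m_h(\nu)\|\le\eta$ by the first statistic in \eqref{eq:stats}. Since $L\eta\le\zeta$, inequality \eqref{eq:ratio} gives
\[
\ip{m_h(\pi)}{g_h}\le\sum_{\nu\in I_h}\ip{m_h(\nu)}{g_h}+KB\zeta\le\ip{\bar m_h}{g_h}+2KB\zeta\le\tfrac12\ip{\check m_h}{g_h}+2KB\zeta .
\]
Together with \eqref{eq:Ulow}, this yields $G\le30\sqrt d\,KH^2B\zeta$. Finally, by \eqref{eq:sim} and \eqref{eq:covered},
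\[
|\hat V(\pi)-V(\pi)|\le H^2(13\zeta+G)\le43\sqrt d\,KH^4B\zeta=\eps/4 .
\]

\subsection{Proof of Theorem~\ref{thm:main}: the four cases}\label{app:cases}

By Step~1, the number of episodes is $\tilde O(\poly(d,K,H)\,J\eta^{-2}\log(2|\cF|))$.

\medskip\noindent\textbf{Case (i).} Take $\cF$ from Lemma~\ref{lem:weights}.

\medskip\noindent\textbf{Case (ii).} Let $\cF$ contain all $3^{|\cO|}$ weight functions. The property in Lemma~\ref{lem:weights} then holds directly. Use spanning coefficients when $w(o)$ is spanned, and otherwise set $f_0(o)=1$ and the other weights to zero.

\medskip\noindent\textbf{Case (iii).} For a deterministic memoryless policy, $w_h^{k,i}(\tau)$ depends on $\tau$ only through the action $\pi(h,o_h)$. So the construction of case (ii) needs only functions of this action, and there are at most $H|\Pi|3^K$ of them. In line~\ref{line:sim}, replace the simulations by one history for each action that $\pi_t$ can take at step $h$. Then $J=K$ suffices, and in a round where no core grows, no history is new.

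\medskip\noindent\textbf{Case (iv).} Also run all experiments with $\nu$ equal to the uniform policy, and set $\eta=\lambda_0\zeta/(4BL)$. Exchanging the two models in \eqref{eq:omega} gives $\|\Lambda\omega\|\le2B\eta$. In these experiments, $\Lambda_h\succeq\lambda_0I$ for $h\ge2$, and the average of $\Lambda_{h+1}$ over $a$ is at least $\lambda_0I$ for $h<H$. So $\hat w^p-w^p$ has norm at most $2B\eta/\lambda_0$ (it vanishes for the null probe). For $h\ge2$, the same holds for $\hat u^{f,p}-u^{f,p}$ and $\hat\theta_{h,a,i}-\theta_{h,a,i}$.

For $h=1$, both models have $\Lambda_1=x_1x_1^\top$, and the null probe shows that $\|x_1\|\ge1/B$. So each of the last two differences $\omega$ satisfies $|\ip{x_1}{\omega}|\le B\eta$. By \eqref{eq:split}, we always have $\psi_{h,a}(x_h)\le4B\eta/\lambda_0=\zeta/L$. Now \eqref{eq:sim} and \eqref{eq:local} give $|\hat V(\pi)-V(\pi)|\le13H^2\zeta$, and Steps 3 and 4 are not needed.\qed

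\subsection{Proof of Corollary~\ref{cor:regret}}

Take $\delta=1/T$. If learning uses $T_0$ episodes, the regret is at most $HT_0+\eps T+H$. When $T_0$ scales as $\eps^{-c}$, choose $\eps=T^{-1/(c+1)}$.

For the second claim, note that $\|q_{h,a}\|\le BH$, and put $\gamma=(1-\rho)/(4BH^2T)$. Let $o_h$ be the point nearest to $\tx_h$ in a $\gamma$-net of the unit ball. Let $\Pi$ contain the rules $\arg\max_a\ip{q'_{h,a}}{o_h}$, with ties broken in a fixed order and each $q'_{h,a}$ in a $\gamma$-net of the ball of radius $BH$. Then $\log|\Pi|$ has the stated order.

For the rule nearest to $(q_{h,a})$, each score is within $2BH\gamma$ of $\ip{q_{h,a}}{\tx_h}$. Let $a_h^*$ be optimal at $x_h$. By \eqref{eq:small}, the action $a_h$ of this rule satisfies
\[
(1-\rho)\ip{q_{h,a_h^*}-q_{h,a_h}}{x_h}\le\ip{q_{h,a_h^*}-q_{h,a_h}}{\tx_h}\le4BH\gamma .
\]
Hence $V^*-V(\pi)=\E^\pi\sum_h\ip{q_{h,a_h^*}-q_{h,a_h}}{x_h}\le1/T$.\qed

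\section{Analysis with biased predictions}\label{app:biased}

We prove Theorem~\ref{thm:biased}. A \emph{candidate} is a pair $(\pi,v)$ with $\pi\in\Pi$ and $\|v_h\|\le BH$ for all $h$. It defines $W_h$ and $Z_h$ by \eqref{eq:Z}, and a residual
\[
\xi_h=\ip{v_h}{\tx_h}-r_h-Z_{h+1}=Z_h-(1+W_h)(r_h+Z_{h+1}).
\]
Let $\E^{\nu,h}$ refer to following $\nu$ before step $h$ and acting uniformly from step $h$ on. Let $\E^{\mathrm u}$ refer to uniform actions throughout.

\medskip\noindent\textbf{The residuals control the value.} Multiplying by $1+W_h$ turns the uniform action at step $h$ into an action drawn from $\pi$. So $\E^{\pi,h}\xi_h=\E^{\pi,h}Z_h-\E^\pi r_h-\E^{\pi,h+1}Z_{h+1}$, and
\begin{equation}\label{eq:tele}
\E^{\mathrm u}Z_1-V(\pi)=\sum_h\E^{\pi,h}\xi_h .
\end{equation}

\medskip\noindent\textbf{The residuals are linear in the mean context.} Unrolling \eqref{eq:Z} gives
\[
Z_h=\sum_{k\ge h}W_h\cdots W_{k-1}\big(\ip{v_k}{\tx_k}+W_kr_k\big).
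\]
We have $|W_k|\le K-1$, and under a uniform action its conditional second moment is at most $K-1$. So $Z_h$ and $\xi_h$ are bounded by $2BH^2(K-1)^H$, and their second moments under $\E^{\nu,h}$ are at most $4B^2H^4(K-1)^H$.

Since $\pi$ is memoryless, the mean of $r_h+Z_{h+1}$ given everything up to $s_h$ is $\ip{x_h}{u_h}$, for a vector $u_h$ that does not depend on $\nu$. By Assumptions~\ref{ass:linear} and~\ref{ass:avg},
\begin{equation}\label{eq:bilinear}
\E^{\nu,h}\xi_h=\ip{m_h(\nu)}{v_h-u_h},\qquad\|v_h-u_h\|\le R:=4B^2H^2(K-1)^H .
\end{equation}

\medskip\noindent\textbf{Every policy has a candidate with mean-zero residuals.} Let $Q_h(x,a)$ be the action value of $\pi$, and define $v_h$ by $\ip{x}{v_h}=K^{-1}\sum_aQ_h(x,a)$. Then $\|v_h\|\le BH$. We claim that $\E^{\mathrm u}[r_h+Z_{h+1}\mid s_h,a_h]=Q_h(x_h,a_h)$, for any starting state $s_h$. This is clear for $h=H$. If it holds at $h$, then
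\[
\E^{\mathrm u}[Z_h\mid s_h]=\ip{v_h}{\tx_h-x_h}+\sum_a\pi(a\mid h,o_h)Q_h(x_h,a).
\]
The first term has mean zero given $(s_{h-1},a_{h-1})$, so the claim holds at $h-1$. Thus $u_h=v_h$ for all $h$.

\medskip\noindent\textbf{The algorithm.} We use the elimination scheme of \citet{jiang2017}. Set $\zeta=\eps/(16HR)$, let $L$ correspond to this $\zeta$, and set $\eta=\eps/(16HL)$. First collect $n$ uniform episodes to estimate $\E^{\mathrm u}Z_1$ for all candidates. In round $t=1,\dots,HL$, keep the candidates whose estimates of $\E^{\pi_{t'},h}\xi_h$ are at most $\eta$ in absolute value for all $t'<t$ and all $h$. Among them, choose $(\pi_t,v)$ with the largest estimate of $\E^{\mathrm u}Z_1$. Then, for each $h$, collect $n$ episodes that follow $\pi_t$ before step $h$ and act uniformly afterward. At the end, evaluate each $\pi_t$ to accuracy $\eps/4$ and return the best.

The variables $Z_1$ and $\xi_h$ are $(K-1)^H$-Lipschitz in each $v_k$. By Bernstein's inequality and a union bound over $\Pi$ and a net of $v$, all estimates are accurate to $\eta$ with probability at least $1-\delta$ for some
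\[
n=\tilde O\big(\poly(d,H,B)(K-1)^H\eps^{-2}\log(2|\Pi|)\big).
\]
On this event, the candidate constructed above for the best policy is never removed.

By Lemma~\ref{lem:core}, in some round every $m_h(\pi_t)$ is spanned by fewer than $L$ earlier vectors $m_h(\pi_{t'})$. By \eqref{eq:bilinear}, the candidate chosen in that round has $|\E^{\pi_t,h}\xi_h|\le2L\eta+R\zeta$. Then \eqref{eq:tele} gives
\[
V(\pi_t)\ge\max_\Pi V-2\eta-H(2L\eta+R\zeta)\ge\max_\Pi V-\eps/2 .
\]
The final selection loses at most $\eps/2$. The total number of episodes is $O(H^2Ln)$, with $L=\tilde O(dH)$. The regret bound follows as in Corollary~\ref{cor:regret}, with $\eps=(\log(2|\Pi|)/T)^{1/3}$. It is trivial if this value is at least $1$.\qed

\section{Analysis of the hard environment}\label{app:lower}

We prove Theorem~\ref{thm:lower}.

\medskip\noindent\textbf{The assumptions hold.} Every $F:\Z_K\to[-1,1]$ satisfies
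\[
F(z)=F(0)+\sum_{i=1}^{K-1}\big(F(i)-F(0)\big)\frac{1+\phi_i(z)}2 .
\]
So $F(z)=\ip{x(z)}{w}$ for a unique $w$, and $\|w\|\le K/\kappa=B$. Hence every kernel and reward on $\cX$ is linear, with the bounds of Assumption~\ref{ass:linear}. Since $z_h$ is uniform, $\E\ip{x_h}{w}^2\ge\|w\|_\cX^2/K\ge\|w\|^2/(KB^2)$. Assumption~\ref{ass:unbiased} for the unbiased scheme and Assumption~\ref{ass:avg} for the biased scheme follow directly from the definitions.

\medskip\noindent\textbf{The law of an episode.} Because $z_h$ is uniform, the cue is uniform whether or not the previous guess was correct. So the observation at step $h$ is independent of the whole past, and its law does not involve $\sigma$. Let $\chi_1=1$ and $\chi_h=\chi(a_h-z_h)$ for $h\ge2$. Suppose that the label at step $h$ is not shown. After a correct guess, $z_h=c_h+\sigma_h$. After an incorrect one, $z_h$ is uniform on the other values. As $\sum_u\chi(u)=0$, in both cases
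\begin{equation}\label{eq:post}
\E[\chi_h\mid\text{past},o_h,a_h]=\chi_{h-1}\,\chi(a_h-c_h-\sigma_h).
\end{equation}

Let $\Phi_\sigma$ be the mean of $\chi_H$ given the observations and actions of the episode. Given these, $r_H$ is Bernoulli with mean $\frac12+2\eps\Phi_\sigma$. Let $E$ be the event that no label is shown, which has probability at least $0.9$. By \eqref{eq:post},
\[
\Phi_\sigma=\prod_{h=2}^H\chi(a_h-c_h-\sigma_h)\quad\text{on }E.
\]
Outside $E$, the recursion restarts at the last shown label, so $\Phi_\sigma$ does not depend on $\sigma_2$. For a fixed episode in $E$, the average of $\Phi_\sigma$ over $\sigma_2$ is zero, and the average of $\Phi_\sigma^2$ over $\sigma$ is $(K-1)^{-(H-1)}$.

\medskip\noindent\textbf{Change of measure.} Let $\mathbb P_\sigma$ be the law of the agent's $n$ episodes and its output $\hat\pi$. Let $\mathbb Q_\sigma$ be the law obtained by replacing the reward with a fair coin in every episode in which $E$ occurs. Then $\mathbb Q_\sigma$ does not depend on $\sigma_2$.

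Under $\mathbb Q_\sigma$, the law of the observations and actions of each episode, excluding its reward, does not depend on $\sigma$ at all. In case (i) this holds because the agent is non-adaptive. In case (ii) it holds because $E$ always occurs. For $|u|\le\frac14$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+u))\le3u^2$. So for uniform $\sigma$, the chain rule gives
\[
\E_\sigma\,\mathrm{KL}(\mathbb Q_\sigma\,\|\,\mathbb P_\sigma)\le12\,n\eps^2(K-1)^{-(H-1)}\le\frac1{50}.
\]
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/10$.

Put $\ell_\sigma(\hat\pi)=\E^{\hat\pi}[1_E(1-\Phi_\sigma)]\in[0,2]$. The suboptimality of $\hat\pi$ is $2\eps\,\E^{\hat\pi}[1-\Phi_\sigma]\ge2\eps\,\ell_\sigma(\hat\pi)$. For each fixed $\hat\pi$, the average of $\ell_\sigma(\hat\pi)$ over $\sigma_2$ is at least $0.9$. Since $\mathbb Q_\sigma$ does not depend on $\sigma_2$, it follows that $\E_\sigma\mathbb Q_\sigma(\ell_\sigma>\frac12)\ge\frac4{15}$. Therefore $\E_\sigma\mathbb P_\sigma(\ell_\sigma>\frac12)\ge\frac4{15}-\frac1{10}=\frac16$, and some $\sigma$ attains this bound.\qed

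\end{document}
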